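# Denoising a Coded Dataset: A Sharp Threshold for Trading Rows against Noise in Stochastic Coded Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic coded federated learning (SCFL), a device uploads $c$ noisy random combinations of its data, and the server pays more for weaker noise. We ask whether the server can weaken the noise by itself. It must turn the upload into a coded dataset of the same unknown data, with $m$ rows and a lower noise level, up to vanishing total variation error. When $c$, $m$ and the dimension $d$ grow proportionally, we prove that a positive fraction of the noise can be removed if and only if $(c-m)/d$ has a limit greater than one. We also locate the largest removable fraction between $(1-\sqrt{d/c})^2\nu$ and $(1+\sqrt{d/c})^2\nu$, for one explicit function $\nu$. When $c\gg d$, removing a fraction $u\asymp d/c$ costs $(d^{1/3}+(2cu)^{1/3})^3$ rows asymptotically. The denoiser re-encodes the upload with a data-independent, non-Gaussian projection and needs no assumption on the data. The converse covers all randomized procedures.

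## I. Introduction

Coded federated learning gives the server a coded dataset from which it can compute the gradients that straggling devices fail to deliver [2]. In the SCFL framework of Sun, Shao, Mao, Li and Zhang [1], this dataset is a Gaussian projection of the local data with noise added to the features. The noise protects the device but harms training. SCFL therefore corrects the mean of the coded gradient with a make-up term, and buys lower noise levels through a contract.

Both devices of the design treat the noise level as fixed once the upload is made. The server can obviously add noise or delete rows. We ask whether it can also *remove* noise by giving up rows. The output must be indistinguishable from a genuine, less noisy upload, so that it serves every training algorithm and every attacker equally well.

### A. Related Works

Later work on coded federated learning changes the encoder and the aggregation weights [3]. Lev et al. [4] showed that the Rényi privacy of a noisy Gaussian projection is governed by $c/\sigma^4$, where $\sigma$ is the noise level. This suggests an exchange rate between rows and noise, but equal privacy does not imply that one upload can simulate another.

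Our criterion is Le Cam's deficiency [5]. Lou, Bresler and Pananjady [6] build reductions from location models out of nearly positive signed kernels, and our construction follows that general idea. The closest high-dimensional results we know are those of Bresler and Harbuzova [7]. Their reductions can change the sample size of a covariance model, for sparse rank-one signals and with parameters matched on a polynomial scale. Here the signal is arbitrary and the threshold is exact.

We start from random rotation of Gaussian samples, as used for data splitting in [8]. An $m\times d$ corner of a random $c\times c$ orthogonal matrix is nearly Gaussian only when $md=o(c)$ [9]. We instead need a Gaussian *summand* of this corner when $m,d\asymp c$. A related phenomenon for limiting spectra is the failure of Cramér's theorem in free probability [10]. Our proof uses a dynamic form of the duality between real and quaternion random matrices [11], and the method of characteristics for Dyson Brownian motion [12].

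### B. Contributions

- We construct a denoiser whose error is $e^{-\Omega(\sqrt c)}$, uniformly over all datasets (Theorem 1).
- We prove a converse for arbitrary denoisers in terms of the same function $\nu$ (Theorem 2).
- We deduce the exact threshold for denoising, and the exact exchange rate as $d/c\to0$ (Corollary 1).

### C. Organization

Section II formulates the problem, Section III presents the denoiser, and Section IV analyzes it. Section V concludes. The longer proofs are in the appendices.

### D. Notations

The letter $Z$ denotes a matrix of independent standard Gaussians, and $\varphi_s$ is the centered Gaussian density with variance $s$ per coordinate. We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. A quantity is *negligible* if it is $e^{-\Omega(\sqrt c)}$. Constants may depend on the fixed limiting parameters. A *Haar corner* is the upper left $m\times d$ block of a uniformly random $c\times c$ orthogonal matrix.

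## II. Coded Datasets and Denoising

### A. System Model

A dataset $(X,Y)$ has $d$ columns in total, of which a fixed number are labels. Its coded version [1] is
$$D=[\,GX+N,\;GY\,]\in\mathbb R^{c\times d},$$
where $G$ and $N$ have independent $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries, respectively. The rows of $D$ are thus independent with law $\mathcal N(0,\Sigma)$, where
$$\Sigma=H+\sigma^2P,\qquad H=[X,Y]^{\rm T}[X,Y],$$
and $P$ projects onto the feature coordinates. The global coded dataset has the same form, with $\sigma^2=\sum_i\sigma_i^2$.

### B. Problem Formulation

Let $c\to\infty$ with $m/c\to a\in(0,1)$ and $d/c\to b\in(0,\infty)$.

**Definition 1.** A fraction $u\in[0,1)$ is *removable* if there are randomized maps, not depending on $(X,Y)$, with the following property. Uniformly over all datasets, the image of $D$ is within $o(1)$ in total variation of a coded version of $(X,Y)$ with $m$ rows and noise variance $(1-u)\sigma^2$. The supremum of the removable fractions is $u^*$.

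For $t\ge0$ and $\xi>0$, define
$$A_t=\frac{a+\xi}{1+\xi}-t\xi,\qquad B_t=\frac{b+\xi}{1+\xi}-t\xi,$$
$$J_t=\frac{a+t\xi^2}{A_t}+\frac{b+t\xi^2}{B_t},\qquad z_t(\xi)=\frac{1+\xi}{\xi}A_tB_t .$$
Call $(t,\xi)$ *admissible* if $A_t>0$, $B_t>0$ and $J_t<1$. Our answer is expressed through
$$\nu=\nu(a,b)=\sup\{t:\ (t,\xi)\text{ is admissible for some }\xi\},\tag{1}$$
with $\sup\emptyset=0$. This function is symmetric in $a$ and $b$.

## III. Denoising by Re-Encoding

### A. Motivation

Let $S=D^{\rm T}D$. If $O$ is an independent Haar corner, then $OS^{1/2}$ is exactly a coded dataset with $m$ rows and the original noise level. Suppose that $O$ could be written as $R+\sqrt\tau Z$ with independent summands. Given $S$, the rows of $\sqrt\tau ZS^{1/2}$ would be Gaussian with the *known* covariance $\tau S$. The server could then leave out the part $u\sigma^2P$ of this covariance.

No exact decomposition exists, because $O$ is bounded. An approximation in total variation would not suffice either, because deconvolution amplifies errors. We will construct $R$ with an error that can itself be deconvolved.

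### B. The Projection Matrix

Fix $0<t<\nu$ and put $\tau=t/c$. Lemma 1 below shows that $a+b<1$. By dropping one input row and producing one spare output row if needed, we may assume that $c$ is even and $m+d$ is odd. Assume also that $m>d$; otherwise construct $R^{\rm T}$ instead. Set
$$k=\frac{c-m-d-1}{2},\qquad n=k+\frac{m-d-1}{2}.$$

Consider pairs of a real $m\times d$ matrix $R$ and a quaternion $n\times k$ matrix $Q$, with norm
$$|(R,Q)|^2=\operatorname{tr}R^{\rm T}R+2\operatorname{tr}Q^*Q .$$
Laplacians, Gaussian densities and Brownian motions refer to this norm. Let $y_1,\dots,y_d$ and $x_1,\dots,x_k$ be the eigenvalues of $R^{\rm T}R$ and $Q^*Q$. Define
$$F(R,Q)=\prod_{i,j}(x_i-y_j),\qquad \operatorname{gap}(R,Q)=\min_i\sqrt{x_i}-\max_j\sqrt{y_j}.$$
Fix $Q_0$ with $Q_0^*Q_0=I$. On $\{\|R\|<1\}$, the function $F(R,Q_0)=\det(I-R^{\rm T}R)^k$ is proportional to the density of a Haar corner [13].

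Let $\omega=(W,W')$ consist of a Brownian motion and an independent Brownian bridge of length $\tau$. Define a path ending at $(R,Q)$ by
$$R_s=R+W_{\tau-s},\qquad Q_s=Q_0+\frac s\tau(Q-Q_0)+W'_s,\qquad 0\le s\le\tau,$$
and let $\Gamma=\min_s\operatorname{gap}(R_s,Q_s)$. Let $\chi(R,Q)$ be the convolution of $\Pr_\omega[\Gamma>3/c]$ with the probability density proportional to $(1-c^2|\cdot|^2)_+^4$. The projection matrix has density
$$h(R)=\frac1{\mathcal Z_1}\int \chi(R,Q)\,F(R,Q)\,\varphi_\tau(Q-Q_0)\,dQ,\tag{2}$$
where $\mathcal Z_1$ normalizes. The cutoff $\chi$ vanishes unless the gap is positive, so $h\ge0$. The density is invariant under left and right orthogonal transformations.

### C. The Denoiser

**Algorithm 1.**

1. Draw $R\sim h$. This step does not use the upload.
2. Compute $S=D^{\rm T}D$. If $\tau S-u\sigma^2P$ is not positive semidefinite, output $0$.
3. Otherwise output $RS^{1/2}+N'$, where the rows of $N'$ are independent $\mathcal N(0,\tau S-u\sigma^2P)$.

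## IV. Theoretical Analysis

We use the following published facts.

- **(F1)** [14], [15]. Let $a,b\in(0,1)$, and let $O$ be a Haar corner. The empirical spectrum of $O^{\rm T}O$ converges in probability to *Wachter's law*. The limit $\gamma(w)$ of $c^{-1}\operatorname{tr}(w-O^{\rm T}O)^{-1}$ satisfies $\gamma(w)\sim b/w$ at infinity and
$$\gamma^2+\Big(\frac{a-b}{w}+\frac{1-a-b}{w-1}\Big)\gamma=\frac{b(1-b)}{w(w-1)}.\tag{3}$$
If $a+b<1$, then $\|O\|^2\to y_+=(\sqrt{a(1-b)}+\sqrt{b(1-a)})^2$ in probability.
- **(F2)** [16]. For $c\ge d$, the singular values of a $c\times d$ standard Gaussian matrix lie in $[\sqrt c-\sqrt d-s,\sqrt c+\sqrt d+s]$ with probability at least $1-2e^{-s^2/2}$.
- **(F3)** [17]. Under a standard Gaussian law, $\mathbb E|f-\mathbb Ef|\le2\,\mathbb E|\nabla f|$.
- **(F4)** [18]. Let $R$ be deterministic, with the empirical spectrum of $R^{\rm T}R$ converging to $\mu$, and put $\gamma_\mu(z)=b\int(z-y)^{-1}d\mu(y)$. Then $R+\sqrt{t/c}\,Z$ has a limiting spectrum, whose corresponding transform $\hat\gamma(w)$ satisfies
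$$\frac{\hat\gamma}{1-t\hat\gamma}=\gamma_\mu\big((1-t\hat\gamma)^2w-t(a-b)(1-t\hat\gamma)\big).$$

**Lemma 1.**

1. Where $A_t,B_t>0$, we have $\xi(1+\xi)z_t'/z_t=1-J_t$, and $J_t$ increases strictly with $t$. Moreover, $\nu>0$ if and only if $a+b<1$.
2. If $a,b<1$, then $\gamma(z_0(\xi))=\xi/A_0$ for small $\xi$.
3. If $(0,\xi)$ is admissible, then $w=z_0(\xi)$ lies in $(y_+,1)$, and $\gamma(w)+\frac{1-a-b}{w-1}=-\xi/B_0$.

*Proof.* The first two claims follow by differentiation and inspection. If $J_0<1$, then $a,b<1$, so $A_0,B_0<1$ and $a+b<J_0<1$. Conversely, $J_0\to a+b$ as $\xi\to\infty$, and admissibility is an open condition.

Substitution shows that $\xi/A_0$ solves (3) at $w=z_0(\xi)$, and that
$$\frac{\xi}{A_0}+\frac{a-b}{z_0}=\frac{\xi}{B_0},\qquad z_t=z_0\Big(1-\frac{t\xi}{A_0}\Big)\Big(1-\frac{t\xi}{B_0}\Big).\tag{4}$$
As $\xi\to0$ this root is asymptotic to $b/w$, which proves part 2.

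With $x=\xi/(1+\xi)$, we have $z_0=ab/x+a+b-2ab+(1-a)(1-b)x$. If $a+b<1$, this function decreases from $\infty$ to $y_+$ and then increases to $1$. Part 2 extends to the whole decreasing branch by analyticity. Since $\xi/A_0$ is strictly increasing, the increasing branch gives the other root of (3). The formula for the sum of the roots and (4) give part 3. ∎

### A. Achievability Analysis

The density of a Haar corner is annihilated by the operator
$$(\mathcal Ap)(R)=(I-RR^{\rm T})\nabla p(R)+2k\,p(R)\,R .$$
The next three lemmas show that $h*\varphi_\tau$ nearly shares this property.

**Lemma 2.** $F$ is a harmonic polynomial in $(R,Q)$. Moreover, $\mathcal AF=\sum_\ell n_\ell(Q)F_\ell(R,Q)$, where the $n_\ell$ are the real coordinates of $Q^*Q-I$ and the $F_\ell$ are matrix-valued harmonic polynomials.

*Proof.* See Appendix A.

Start $R_0$ from Lebesgue measure, run Brownian motion from $(R_0,Q_0)$ for time $\tau$, and weight each path by
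$$F(R_\tau,Q_\tau)\,\mathbb 1\{\Gamma>0\}/\mathcal Z_0,\qquad \mathcal Z_0=\int_{\|R\|<1}F(R,Q_0)\,dR .$$
The polynomial $F$ is harmonic and vanishes when the gap is zero. By optional stopping, the weighted measure $\mathbb P$ is therefore a probability law under which $R_0$ is a Haar corner. It is the Doob transform with generator $\mathcal L=\frac12\Delta+\nabla\log F\cdot\nabla$.

**Lemma 3.** If $0<t<\nu$, then $\mathbb P[\Gamma\le5/c]$ is negligible.

*Proof.* See Appendix B.

**Lemma 4.** If $0<t<\nu$, then $\int\|R\|_{\rm F}\,h\le\operatorname{poly}(c)$, and
$$\mathcal A(h*\varphi_\tau)=r*\varphi_\tau$$
for a matrix-valued function $r$ such that $\int\|r\|_{\rm F}$ is negligible.

*Proof.* See Appendix C.

**Theorem 1.** Every $u$ with $0<u<(1-\sqrt b)^2\nu(a,b)$ is removable. For any $t<\nu$ with $u<(1-\sqrt b)^2t$, Algorithm 1 has negligible error, uniformly over all datasets.

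*Proof.* We first eliminate the data. Write $D=Z\Sigma^{1/2}$ and, within this proof, let $S=Z^{\rm T}Z$. The matrices $(D^{\rm T}D)^{1/2}$ and $S^{1/2}\Sigma^{1/2}$ differ by an orthogonal left factor, which $R$ absorbs. Also,
$$\tau D^{\rm T}D-u\sigma^2P=\Sigma^{1/2}(\tau S-uI)\Sigma^{1/2}+uH .$$
On the event $\tau S\succeq uI$, the output is thus distributed as $V\Sigma^{1/2}$ plus independent $\mathcal N(0,uH)$ rows, where
$$V=RS^{1/2}+Z'(\tau S-uI)^{1/2}$$
and $Z'$ is an independent standard Gaussian matrix. Since $(1-u)\Sigma+uH=H+(1-u)\sigma^2P$, it suffices to show that the law of $V$ is negligibly far from $\varphi_{1-u}$.

Choose $\delta>0$ with $u+3\delta<(1-\sqrt b)^2t$. Let $\zeta(S)$ be the function of $\lambda_{\min}(\tau S)$ that equals $0$ below $u+\delta$, equals $1$ above $u+2\delta$, and is linear in between. By (F2), $\Pr[\zeta\ne1]$ is negligible. Let $f_S$ be the density of $V$ given $S$, and let $f=\mathbb E[\zeta f_S]$.

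Put $p=h*\varphi_\tau$. Then $(f_S*\varphi_u)(V)=(\det S)^{-m/2}p(VS^{-1/2})$. Inserting the Wishart density of $S$ gives
$$f_0:=f*\varphi_u=\text{const}\cdot\int\zeta(S)\,e^{-\operatorname{tr}S/2}K(S,V)\,dS,\qquad K=(\det S)^k\,p(VS^{-1/2}).$$
Right invariance of $p$ implies $K(E^{\rm T}SE,VE)=(\det E)^{2k}K(S,V)$ for invertible $E$. Differentiating at $E=I$ gives $2S\nabla_SK+V^{\rm T}\nabla_VK=2kK I$. Hence
$$\nabla_VK+2V\nabla_SK=(\det S)^k\,(\mathcal Ap)(VS^{-1/2})\,S^{-1/2}.\tag{5}$$

The density $f_S$ is obtained from $h$ by pushing forward under $R\mapsto RS^{1/2}$ and convolving with a Gaussian. Let $r_S$ be obtained from $r$ in the same way, so that $\int\|r_S\|_{\rm F}\le\int\|r\|_{\rm F}$. Integrating (5) by parts in $S$ and using Lemma 4, we get
$$\nabla f_0+Vf_0=\mathbb E\big[\zeta\,(r_S*\varphi_u)\,S^{-1/2}+2\,(f_S*\varphi_u)\,V\,\nabla\zeta\big].$$
Now $V(g*\varphi_u)=(Vg-u\nabla g)*\varphi_u$, and Gaussian convolution is injective on $L^1$. We can therefore cancel $\varphi_u$ exactly:
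$$(1-u)\nabla f+Vf=\mathbb E\big[\zeta\,r_S\,S^{-1/2}+2\,(Vf_S-u\nabla f_S)\,\nabla\zeta\big].\tag{6}$$

On the support of $\zeta$, we have $\|S^{-1/2}\|=O(1)$, $\int\|\nabla f_S\|_{\rm F}\le\sqrt{md/\delta}$, and $\int\|V\|_{\rm F}f_S\le\operatorname{poly}(c)\|S\|^{1/2}$. The gradient $\nabla\zeta$ is bounded, and it is nonzero only with negligible probability. So the right side of (6) has negligible $L^1$ norm.

The left side equals $(1-u)\varphi_{1-u}\nabla(f/\varphi_{1-u})$. By (F3), $f$ is negligibly far in $L^1$ from $(\mathbb E\zeta)\varphi_{1-u}$. Since $1-\mathbb E\zeta$ is negligible, the proof is complete. ∎

### B. Converse Analysis

The converse rests on a rigidity property. Any method that shortens a Gaussian sample without knowing its covariance relates input to output, spectrally, just as deleting rows does.

**Lemma 5.** Let $b<1$ and $0<\delta<1/2$. Draw $\Theta=\Sigma^{-1}$ from the density proportional to
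$$\det(\Theta-(1-\delta)I)^c\det(I-\Theta)^c\quad\text{on}\quad(1-\delta)I\prec\Theta\prec I .$$
Let $D$ have $c$ independent $\mathcal N(0,\Sigma)$ rows. Let $D'$ be a randomized function of $D$ that, uniformly in $\Sigma$, is within $o(1)$ in total variation of $m$ such rows. Then the squared singular values of $D'(D^{\rm T}D)^{-1/2}$ converge in probability to Wachter's law.

*Proof.* See Appendix D.

**Lemma 6.** Let $b<1$ and $t>0$, and let $R$ be any random matrix independent of $Z$. If the squared singular values of $R+\sqrt{t/c}\,Z$ converge in probability to Wachter's law, then $t\le\nu$.

*Proof.* By conditioning, we may take $R$ deterministic. By transposing and passing to a subsequence, we may assume $m\ge d$. Since $\|Z\|/\sqrt c$ is bounded in probability, Weyl's inequality lets us also assume that the spectrum of $R^{\rm T}R$ converges to a compactly supported law $\mu$. Combining (F4), Lemma 1 and (4) gives
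$$\gamma_\mu(z_t(\xi))=\xi/A_t\qquad\text{for small }\xi>0.\tag{7}$$

Suppose that $t>\nu$. Note that $B_t\le A_t$, and let $\xi_1$ be the first zero of $B_t$. On $(0,\xi_1)$ we have $J_t>1$, since otherwise some $t'\in(\nu,t)$ would be admissible. Hence $z_t'<0$, and $z_t$ maps $(0,\xi_1)$ onto $(0,\infty)$ with an analytic inverse. By (7), $\gamma_\mu$ has a real-analytic continuation from $+\infty$ to all of $(0,\infty)$.

Stieltjes inversion rules out such a continuation through a positive right endpoint of the support. Thus $\mu=\delta_0$ and $z\gamma_\mu(z)\equiv b$. But (7) gives $z_t\gamma_\mu(z_t)=b+\xi-t\xi(1+\xi)$, a contradiction. ∎

**Theorem 2.** Every removable fraction satisfies $u\le(1+\sqrt b)^2\nu(a,b)$.

*Proof.* Rescale so that $\sigma=1$, take zero labels, and ignore the label columns. Then $\Sigma$ can be any matrix with $\Sigma\succeq I$.

First let $b<1$. Let $V$ be the output of a denoiser that removes $u>0$. Then $D'=V+\sqrt uZ$ satisfies the hypothesis of Lemma 5, so the squared singular values of
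$$V(D^{\rm T}D)^{-1/2}+\sqrt u\,Z(D^{\rm T}D)^{-1/2}$$
converge to Wachter's law. Fix $0<t<u/(1+\sqrt b)^2$. For small $\delta$, (F2) gives $u(D^{\rm T}D)^{-1}\succeq(t/c)I$ with probability tending to one. On this event we can split off from the second term a summand $\sqrt{t/c}\,Z'$ that is independent of everything else. Lemma 6 gives $t\le\nu$, as required.

If $b\ge1$, give the server extra rows until it has $\lceil d+m/2\rceil$. The new limits satisfy $a,b<1<a+b$, so $\nu=0$ and the first case gives $u=0$. ∎

### C. Row-Noise Tradeoff

**Corollary 1.** We have
$$(1-\sqrt b)^2\,\nu(a,b)\;\le\;u^*\;\le\;(1+\sqrt b)^2\,\nu(a,b).$$
In particular:

1. $u^*>0$ if and only if $a+b<1$.
2. For fixed $a$, $u^*\to1-\sqrt a$ as $b\to0$.
3. For $a=1-\kappa b$ with fixed $\kappa>0$, $u^*/b\to\frac12(\kappa^{1/3}-1)_+^3$ as $b\to0$.

*Proof.* The bounds and part 1 follow from Theorems 1 and 2 and Lemma 1. For the limits, rewrite $J_t<1$ as
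$$\frac{1-a}{(1+\xi)^2}-t>\Big(\frac b{\xi^2}+t\Big)\frac{\xi A_t}{(1+\xi)B_t}.\tag{8}$$

With $\xi=b^{1/3}$ and $t<1$, this tends to $1-a-t>ta/(1-t)$, which means $t<1-\sqrt a$. Conversely, an admissible pair has $t<1$, $A_t>a$ and $b+t\xi^2<B_t\le b+(1-t)\xi$. The last inequalities give $(b+t\xi^2)/B_t\ge t\xi/(1-t)$. Then (8) implies $1-a-t>ta/(1-t)$. This proves part 2.

For part 3, let $\kappa>1$ and $t=sb$ with $s>0$. An admissible $\xi$ satisfies $(1+\xi)^2<\kappa/s$ and $\xi(1+\xi)(b+\xi)\ge a/\kappa$, so it stays in a compact subset of $(0,\infty)$. On such sets, (8) divided by $b$ converges uniformly to
$$2s<\frac{\kappa}{(1+\xi)^2}-\frac1{\xi^2}.$$
The maximum of the right side is $(\kappa^{1/3}-1)^3$. The case $\kappa\le1$ follows from part 1. ∎

**Remark 1 (Cost of denoising).** Part 2 says that, in low relative dimension, rows and noise trade at constant $c/\sigma^4$. In high dimension this rule is too optimistic, because the first $d$ rows given up remove no noise. The MNIST setting of [1] has $b\approx0.2$. With $a=0.2$, formula (1) gives $\nu\approx0.077$, so the limiting bounds are $0.023\le u^*\le0.17$. The rule would predict $0.55$.

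**Remark 2 (Contracts and privacy).** The authors of [1] suggest adapting the number of coded samples. Consider a menu that offers both $(c,\sigma^2)$ and $(m,(1-u)\sigma^2)$, with $u$ as in Theorem 1. If the second item costs more, the menu admits arbitrage by post-processing (compare [19]). Denoising leaks nothing beyond the original upload. However, every attack on the second item succeeds equally well on the first, up to negligible error.

## V. Conclusions

A server can lower the noise level of a coded dataset without the device's help. In the proportional regime it can do so exactly when it gives up more rows than the data have columns.

**Limitations and future works.** The threshold and the limits in Corollary 1 are exact. For fixed $b$, however, we determine $u^*$ only up to the factors $(1\pm\sqrt b)^2$, and its exact value remains open. The results are asymptotic and information-theoretic. The projection can be drawn offline, but we have not analyzed the time needed to sample it.

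## Appendix A: Proof of Lemma 2

Put $\alpha=m-d+1=2(n-k+1)$. On functions of the eigenvalues, the standard radial formulas [20] read
$$\tfrac12\Delta_R=\sum_j\Big[2y_j\partial_{y_j}^2+\Big(\alpha+\sum_{j'\ne j}\frac{2y_j}{y_j-y_{j'}}\Big)\partial_{y_j}\Big],$$
$$\tfrac12\Delta_Q=\sum_i\Big[x_i\partial_{x_i}^2+\Big(\alpha+\sum_{i'\ne i}\frac{4x_i}{x_i-x_{i'}}\Big)\partial_{x_i}\Big].$$
The function $F$ is symmetric in each set of eigenvalues, so it is a polynomial in $(R,Q)$. Let $\rho_{ij}=1/(x_i-y_j)$. Symmetrizing the double sums gives
$$\frac{\Delta_RF}{2F}=2\sum_jy_j\sum_{i\ne i'}\rho_{ij}\rho_{i'j}-\alpha\sum_{i,j}\rho_{ij}-\sum_ix_i\sum_{j\ne j'}\rho_{ij}\rho_{ij'}=-\frac{\Delta_QF}{2F}.$$
Hence $F$ is harmonic.

Let $L=R^{\rm T}R$ and $M=Q^*Q$ have spectral projections $P_j$ and $\Pi_i$. Define
$$\Psi=\sum_i\Pi_i\otimes R(x_i-L)^{-1}=\sum_j(M-y_j)^{-1}\otimes RP_j .$$
Each $F\rho_{ij}$ is a polynomial in $x_i$, $y_j$ and the power sums of the eigenvalues. So $F\Psi$ is a polynomial in $(R,Q)$. It is harmonic if $\mathcal L\Psi=0$ where $F\neq0$, which we now verify.

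For a standard real Gaussian increment $E$, we have $\mathbb E[EAE]=A^{\rm T}$ and $\mathbb E[EAE^{\rm T}]=(\operatorname{tr}A)I$. For our quaternion increment, $\mathbb E[EAE]=-A^*$ and $\mathbb E[EAE^*]=2(\operatorname{Re}\operatorname{tr}A)I$. Put $T_i=(x_i-L)^{-1}$ and $U_j=(M-y_j)^{-1}$, with sums $\bar T$ and $\bar U$. The drifts of $R$ and $Q$ under $\mathcal L$ are $-2R\bar T$ and $Q\bar U$. Expanding the resolvents to second order yields
$$\mathcal L_R(RT_i)=R\big[(m-d-1)T_i^2+2x_iT_i^3+2x_i(\operatorname{tr}T_i)T_i^2-2\bar TT_i-4L\bar TT_i^2\big],$$
$$\mathcal L_QU_j=-2nU_j^2-2MU_j^3+2(\operatorname{tr}U_j)MU_j^2+2\operatorname{tr}(MU_j)U_j^2-2M\bar UU_j^2 .$$
Write $\rho=\rho_{ij}$ and $v=\sum_{i'}\rho_{i'j}$, so that $\operatorname{tr}(MU_j)=k+y_jv$. In the coefficient of $\Pi_i\otimes RP_j$, the terms $\pm2x_i\rho^3$ and $\pm2x_i(\operatorname{tr}T_i)\rho^2$ cancel. What remains is
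$$(m-d-1-2n+2k)\rho^2+v\rho^2\big[-2(x_i-y_j)-4y_j+2x_i+2y_j\big]=0 .$$

Finally, $\nabla_RF=-2FR\bar T$ gives
$$\mathcal AF=2F\sum_i(x_i-1)RT_i .$$
This is the contraction of $2F\Psi$ with $M-I$ in the first factor. Expanding $M-I$ in a real basis proves the lemma. ∎

## Appendix B: Proof of Lemma 3

List all the $y_j$ and $x_i$ as $\lambda_l$, with weights $q_l=1$ and $q_l=2$, respectively. By Appendix A, on functions of the eigenvalues,
$$\mathcal L=\sum_l\Big[\frac{2\lambda_l}{q_l}\partial_l^2+\Big(\alpha+\sum_{l'\ne l}\frac{2q_{l'}\lambda_l}{\lambda_l-\lambda_{l'}}\Big)\partial_l\Big].$$
For $s\in[0,t]$, let $g_s(z)=c^{-1}\sum_lq_l/(z-\lambda_l)$, evaluated at time $s/c$. Apply $\mathcal L$ to $\sum_lq_l\log|z-\lambda_l|$ and differentiate in $z$. This shows that the drift of $g_s(z)$ is
$$-\partial_z\Big(\frac\alpha c\,g+zg^2\Big)+\frac1{c^2}\,\partial_z\sum_l\frac{q_l^2z-2\lambda_l}{(z-\lambda_l)^2}.\tag{9}$$

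Choose $\xi$ with $(t,\xi)$ admissible. Then $(s,\xi)$ is admissible for all $s\in[0,t]$. Let a point $z(s)$ start at $w=z_0(\xi)$ and move by $\dot z=\alpha/c+2zg_s(z)$. At this point, consider
$$\mathbf v=(z,\;g,\;\partial_zg,\;\partial_z^2g,\;\partial_z^3g).$$
The motion of $z$ cancels the highest derivative of $g$ in each equation obtained from (9). Thus
$$d\mathbf v=\Phi(\mathbf v)\,ds+(\text{remainder})\,ds+d(\text{martingale}),$$
where $\Phi$ is a fixed polynomial vector field, in which $\alpha/c$ is replaced by its limit $a-b$.

*The limiting solution.* The equation $\partial_sg=-\partial_z((a-b)g+zg^2)$ has characteristics $\dot z=a-b+2zg$, $\dot g=-g^2$. By (F1) and Lemma 1, the limiting initial function takes the value $-\xi'/B_0(\xi')$ at $z_0(\xi')$, for all $\xi'$ near $\xi$. By (4), these characteristics are
$$(z,g)=\big(z_s(\xi'),\,-\xi'/B_s(\xi')\big).$$
Admissibility gives $B_s>0$ and $z_s'>0$ for $s\le t$, so they define a smooth solution near $z_s(\xi)$. Its derivatives give a bounded solution $\bar{\mathbf v}$ of $\dot{\mathbf v}=\Phi(\mathbf v)$ on $[0,t]$.

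*The errors.* Stop when $|\mathbf v-\bar{\mathbf v}|$ reaches $1$. Until then, $z$ and $|\partial_z^3g|=6c^{-1}\sum_lq_l(z-\lambda_l)^{-4}$ are bounded. Hence
$$\min_l|z-\lambda_l|=\Omega(c^{-1/4}).\tag{10}$$
The last term of (9) contributes sums $c^{-2}\sum_l|z-\lambda_l|^{-j}$ with $1\le j\le5$. These are $O(c^{-3/4})$, so the remainder is $o(1)$. The quadratic variation rates are bounded by multiples of $c^{-3}\sum_l\lambda_l|z-\lambda_l|^{-j}$ with $4\le j\le10$, which are $O(c^{-1/2})$. For each fixed $\delta>0$, the exponential martingale inequality shows that the martingale exceeds $\delta$ with negligible probability.

Initially, $\|R_0\|^2<w$ and $|\mathbf v-\bar{\mathbf v}|\le\delta$, except with probability $e^{-\Omega(c)}$. Indeed, by (F1) both hold with a fixed margin with probability tending to one. They persist under a sufficiently small fixed Frobenius perturbation of $R_0$. Concentration of measure on $SO(c)$ [13] then gives the exponential bound.

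For small $\delta$, Grönwall's inequality shows that no stopping occurs by time $t$, outside a negligible event. By continuity and (10), $z(s)$ then separates all $y_j$ from all $x_i$ throughout. Since $z(s)$ is bounded, $\Gamma=\Omega(c^{-1/4})>5/c$. ∎

## Appendix C: Proof of Lemma 4

If $p$ is invariant on both sides, then $RR^{\rm T}\nabla p=\nabla p\,R^{\rm T}R$. The claim is therefore unchanged by transposition, and we assume $m>d$.

For fixed $\omega$, the function $\Gamma$ is $2$-Lipschitz in $(R,Q)$. The smoothing density is supported in a ball of radius $1/c$, and its derivatives up to order three have $L^1$ norm $\operatorname{poly}(c)$. Hence
$$\Pr\nolimits_\omega[\Gamma>5/c]\le\chi\le\Pr\nolimits_\omega[\Gamma>1/c],$$
$$|\partial^\beta\chi|\le\operatorname{poly}(c)\Pr\nolimits_\omega[1/c<\Gamma\le5/c]\qquad(1\le|\beta|\le3).\tag{11}$$
By time reversal, $\mathbb P$ has density $F\,\mathbb 1\{\Gamma>0\}\,\varphi_\tau(Q-Q_0)/\mathcal Z_0$ with respect to $dR\,dQ\,\Pr(d\omega)$. Lemma 3 thus gives $\mathcal Z_1\ge\mathcal Z_0/2$.

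Since $F$ is homogeneous of degree $2kd$, the norm $|(R_s,Q_s)|$ is a Bessel process of dimension $md+4nk+4kd$ under $\mathbb P$. Each of its fixed moments is $\operatorname{poly}(c)$. This proves the moment claim.

For a differential operator $\mathcal D$ with polynomial coefficients, let $\mathcal D^\tau$ be obtained by replacing each orthonormal coordinate $v$ with $v-\tau\partial_v$. Gaussian integration by parts gives
$$\mathcal D(f*\varphi_\tau)=(\mathcal D^\tau f)*\varphi_\tau.\tag{12}$$
We may therefore take $r=\mathcal A^\tau h$.

Gaussian convolution fixes harmonic polynomials and is injective on polynomials. Lemma 2 and (12) thus imply
$$\mathcal A^\tau F=\sum_\ell n_\ell^\tau F_\ell .$$
Since $n_\ell(Q_0)=0$, applying (12) in the variable $Q$ also gives $\int n_\ell^\tau(\chi F_\ell)\,\varphi_\tau(Q-Q_0)\,dQ=0$. With brackets denoting commutators, it follows that
$$r=\frac1{\mathcal Z_1}\int\Big([\mathcal A^\tau,\chi]F-\sum_\ell[n_\ell^\tau,\chi]F_\ell\Big)\varphi_\tau(Q-Q_0)\,dQ .$$
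There are polynomially many terms, and each contains a derivative of $\chi$ of order one to three.

Where such a derivative is nonzero, $x_i-y_j\ge c^{-2}$ for all $i,j$. In the complex representation of quaternions, $\log F=\frac12\log\det(M\otimes I-I\otimes L)$ and $\Psi=(I\otimes R)(M\otimes I-I\otimes L)^{-1}$, and this inverse has norm at most $c^2$. So $F$, the $F_\ell$ and their derivatives up to order two are bounded there by $F\cdot\operatorname{poly}(c,|(R,Q)|)$. By (11),
$$\int\|r\|_{\rm F}\le\mathbb E_{\mathbb P}\big[\operatorname{poly}(c,|(R_\tau,Q_\tau)|)\,\mathbb 1\{\Gamma\le5/c\}\big].$$
This is negligible by the Cauchy–Schwarz inequality and Lemma 3. ∎

## Appendix D: Proof of Lemma 5

Put $S=D^{\rm T}D/c$, $T=D'^{\rm T}D'/c$ and $\overline{\operatorname{tr}}=c^{-1}\operatorname{tr}$. Since $D'$ is computed from $D$, the posterior of $\Theta$ given $(S,T)$ depends only on $S$. Its logarithmic gradient is $\frac c2(U-S)$, where
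$$U=\Theta^{-1}+2(\Theta-(1-\delta)I)^{-1}-2(I-\Theta)^{-1}.$$
The norms of these three inverses have bounded moments of every order. Indeed, $(I-\Theta)/\delta$ has the matrix beta law built from two Wishart matrices with $2c+d+1$ degrees of freedom, and such matrices, divided by $c$, have bounded moments of their norms and inverse norms.

Consider words in $S$, $T$ and the three inverses. A *trace polynomial* is a finite linear combination of products of normalized traces of such words, with coefficients bounded as $c\to\infty$. Let $\psi$ be a trace polynomial and $W$ a word. Let $E$ run over an orthonormal basis of symmetric matrices. Integration by parts in $\Theta$ gives
$$\mathbb E[\psi\,\overline{\operatorname{tr}}(WS)\mid S,T]=\mathbb E\Big[\psi\,\overline{\operatorname{tr}}(WU)+\frac2{c^2}\sum_E\partial_E\big(\psi\operatorname{tr}(WE)\big)\,\Big|\,S,T\Big].$$
There is no boundary term, because the density vanishes to order $c$. We also have
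$$\sum_E\operatorname{tr}(AEBE)=\tfrac12\big(\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB^{\rm T}\big),\qquad \sum_E\operatorname{tr}(AE)\operatorname{tr}(BE)=\tfrac12\operatorname{tr}(AB+AB^{\rm T}).$$
So the expression on the right is again a trace polynomial, of lower degree in $S$.

By induction, for every trace polynomial $\Xi(S,T)$ there is a trace polynomial $\Xi^\circ(\Theta,T)$ with
$$\Xi(S,T)=\mathbb E[\Xi^\circ(\Theta,T)\mid S,T].$$
The polynomial $\Xi^\circ$ does not depend on how $D'$ was produced. Consequently, $\mathbb E[\Xi\,\mathbb 1\{\|T\|\le9\}]$ depends only on the law of $(\Theta,T)$. That law is within $o(1)$ of the law obtained when $D'$ is the first $m$ rows of $D$. Since $\Xi^\circ\mathbb 1\{\|T\|\le9\}$ is bounded in $L^2$ under both laws, the two expectations differ by $o(1)$.

When $D'$ is the first $m$ rows, $D'(D^{\rm T}D)^{-1/2}$ is exactly a Haar corner. In that case $\overline{\operatorname{tr}}(S^{-1}T)^j$ converges to a constant $\mu_j$ given by (F1). In both experiments, $\|T\|\le9$ with probability tending to one. By (F2), the spectrum of $S$ lies in $[(1-\sqrt b)^2/2,\,9]$ outside an exponentially unlikely event.

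Approximate $1/x$ uniformly on this interval by a polynomial $q$, and apply the comparison to
$$\Xi=\big(\overline{\operatorname{tr}}(q(S)T)^j-\mu_j\big)^2 .$$
Letting the approximation error tend to zero shows that $\overline{\operatorname{tr}}(S^{-1}T)^j\to\mu_j$ in probability for the given $D'$ as well. Wachter's law has compact support, so convergence of moments proves the lemma. ∎
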